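# Tracing Adversarial Buyers of Private Data: A Round Hierarchy for Noisy Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts for private data deter misuse through fines, but a fine can be collected only if the seller can tell which buyer carried out an attack. We determine how far the privacy noise lets her do so. The database has $n$ independent records with a common smooth density on $[-1,1]$ that vanishes at the endpoints. Each buyer asks $r$ rounds of linear queries, answered with fresh Gaussian noise under a constant privacy budget. The harm of an attack is the inner product of the records with a vector of guesses that the seller observes, and it can be of order $n$.

For every fixed $r$ and inverse-polynomial probability of false accusation, the largest expected harm that escapes attribution is $n^{1-1/(2r+2)}$, up to logarithmic factors. The upper bound comes from a polynomial-time test that works against all attacks. The lower bound comes from a computationally unbounded attack that works against all tests. With unlimited rounds, the answer lies between $n^{1-o(1)}$ and $O(n/\sqrt{\log n})$. With one honest buyer type and polynomially bounded fines, the same exponent separates markets whose price of adversary tends to one from markets where it is infinite.

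## 1 Introduction

A firm that sells query access to personal data must expect some customers to use it against the data subjects. Naghizadeh and Sinha (2018) modeled this as a contract design problem, in which a contract specifies a price, a privacy level and a fine for misuse. They measured the resulting loss of revenue by the *price of adversary*. Their model assumes that, once an attack is discovered, the seller can identify the responsible buyer.

Logs cannot justify this assumption when many buyers ask similar questions. What distinguishes such buyers is the noise in their answers. However, an attacker does not publish his answers. He publishes conclusions about people, and he may round, combine or perturb the answers in any way before doing so. In this paper we ask how much harm he can do while leaving no usable evidence of his noise.

The answer depends on a contract term that the privacy budget does not record: the number of rounds in which the queries are asked.

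**Technical contributions:** All results concern linear queries with Gaussian noise, independent records with a smooth density, and the inner-product harm of Section 3. In this summary the privacy budget is constant and the false-accusation probability is inverse polynomial.

1. We give an explicit test under which any $r$-round attack causes expected untraced harm $\tilde O(n^{1-1/(2r+2)})$. For any number of rounds, a variant achieves $O(n/\sqrt{\log n})$ (Theorem 1). The exponent survives collusion by $n^{o(1)}$ out of polynomially many buyers who share the same $r$ rounds (Proposition 1).
2. We construct an attack, with no bound on its running time, that matches this exponent against every test (Theorems 2 and 3). The untraceable harm thus has exponent $3/4$ for a bundle of queries fixed in advance, $5/6$ for two rounds, and $7/8$ for three.
3. For one honest type and polynomially bounded fines, we show that this exponent is the threshold at which the market fails (Theorem 4).

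Complete proofs are in the appendix.

## 2 Background

**Noisy linear queries:** A linear query $q\in\mathbb R^n$ on a database $x\in[-1,1]^n$ is answered by $\langle q,x\rangle+N(0,1)$. Rescaling $q$ selects the accuracy. These queries include the subset sums of Dinur and Nissim (2003). If the squared weights placed on each record total at most $\epsilon^2$, the interaction satisfies $2\epsilon^2$-zero-concentrated differential privacy, even for adaptive queries (Bun and Steinke 2016; Feldman and Zrnic 2021). Our proofs do not use this fact.

**Price of adversary:** Suppose a fraction $\rho$ of the buyers are adversarial, and the seller loses whatever they gain. Let $R^*$ and $R_A^*$ be her optimal revenue without and with them. Naghizadeh and Sinha define $PoAdv=(1-\rho)R^*/R_A^*$. It is infinite when she does best by selling nothing.

## 3 Model

**Records:** The records $X_1,\dots,X_n$ are independent with mean zero and density $f(x)=(1-x^2)^2f_0(x)$, where $f_0$ is smooth and positive on $[-1,1]$. The seller knows $f$ and $X$. Define
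$$\psi=-f'/f,\qquad \omega(x)=\frac1{f(x)}\int_x^1 sf(s)\,ds .$$
The integral vanishes to third order at $\pm1$, so $\omega$ is smooth on $[-1,1]$. For constant $f_0$, it equals $(1-x^2)/6$. Let $\kappa=\max|\omega|$. Unless stated otherwise, $C$ denotes a constant that depends only on $f$.

**Queries:** In round $t=1,\dots,r$, a buyer submits a matrix $Q_t$ with $n$ columns, which may depend on his earlier answers. He receives $y_t=Q_tX+\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector. Write $G_t=Q_t^\top Q_t$ and $G=\sum_tG_t$. The privacy budget requires $G_{ii}\le\epsilon^2$ for all $i$, on every run.

**Buyers:** Honest buyers may use any query strategy. An adversarial buyer also produces a *leak* $z\in[-1,1]^n$, an arbitrary function of his answers and private coins. The entry $z_i$ is a weighted guess of the sign of $X_i$. The *harm* is
$$H=\langle z,X\rangle .$$
Guessing without data has expected harm zero. For $\epsilon\le1$, querying each record with weight $\epsilon$ and leaking the signs of the answers gives expected harm of order $\epsilon n$.

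### 3.1 Seller's attribution problem

The seller observes the leak. A *tracing rule* takes the database, one buyer's queries and answers, and the leak, and decides whether to accuse that buyer. It may be randomized.

**Definition 1.** A rule is *$\gamma$-sound* if, for every fixed database, fixed leak and query strategy, it accuses with probability at most $\gamma$.

Under such a rule, a buyer whose noise played no part in the leak is accused with probability at most $\gamma$, whatever he asked.

**Definition 2.** The *untraceable harm* is
$$U_r=\inf_{\gamma\text{-sound rules}}\ \sup_{r\text{-round attacks}}\ \mathbb E\big[H\,\mathbf 1\{\text{not accused}\}\big].$$

## 4 Analysis of Attribution

A natural test correlates the leak with the noise vector $\sum_tQ_t^\top\xi_t$. This fails. If a buyer spends his budget on the sum of all records, the statistic can fluctuate by $\epsilon n$ even when he is innocent. Algorithm 1 therefore discounts directions that have been measured too precisely. The discount for round $t$ is fixed before the noise of that round is drawn.

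> **Algorithm 1: Tracing rule**
>
> **Input:** $X$, $z$, the buyer's $(Q_t,y_t)_{t\le r}$, and parameters $1\le\lambda_1\le\dots\le\lambda_r$.
>
> 1. Set $M_t=I+\sum_{s\le t}G_s/\lambda_s$ and $B_t=M_t^{-1}$, with $B_0=I$.
> 2. Set $\tilde z_i=z_i\,\omega(X_i)$ and $w_t=Q_t^\top(y_t-Q_tX)$.
> 3. Compute $T=\sum_t\tilde z^\top B_tw_t$.
> 4. Accuse if $T>\tau:=\kappa\sqrt{2\lambda_rn\log(1/\gamma)}$.

**Lemma 1.** *Algorithm 1 is $\gamma$-sound.*

For the guilty buyer, the statistic tracks the realized harm, however the leak was computed.

**Lemma 2.** *Let $R_t=B_t-B_r$. For every $\epsilon>0$ and every $r$-round attack,*
$$\mathbb E(H-T)^2\le C\Big(n\lambda_r+\frac{\epsilon^2n^2}{\lambda_1}+n\,\mathbb E\sum_t\operatorname{tr}(R_t^2G_t)\Big).$$

*Proof sketch.* We integrate by parts in the database while holding the answers fixed. The queries, the discounts and the leak are then constants, so the attack is never differentiated. ∎

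**Theorem 1.** *Let $\gamma\le1/e$ and $D=\epsilon^2n/\log(1/\gamma)\ge2$. Put*
$$\overline U=\epsilon n\cdot\min\big\{D^{-1/(2r+2)},\ (\log D)^{-1/2}\big\}.$$
*For a suitable, possibly random, choice of parameters, Algorithm 1 is $\gamma$-sound and every $r$-round attack satisfies*
$$\mathbb E\big[\max(H,0)^2\,\mathbf 1\{\text{not accused}\}\big]\le C\,\overline U^2 .$$
*In particular $U_r\le C\overline U$, and for every $u>0$ the probability of causing harm at least $u\overline U$ without being accused is at most $C/u^2$.*

*Proof sketch.* With $\lambda_t=\Lambda^t$, the sum in Lemma 2 is $O(\epsilon^2n/\Lambda)$, while $\tau$ grows as $\Lambda^{r/2}$. Balancing the two gives the first bound. For the second, we take all $\lambda_t$ equal and choose their common scale at random. The attacker's budget must then be spread over about $\log D$ scales. ∎

**Proposition 1.** *Suppose $N$ buyers, each with budget $\epsilon$, ask their queries in $r$ common rounds. Let $D_k=\epsilon^2n/(k\log(N^k/\gamma))\ge2^{r+1}$, with $\gamma\le1/e$. There is a rule using all transcripts with these properties.*

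1. *A buyer whose noise is independent of the database, the leak and the other buyers' noise, taken jointly, is accused with probability at most $\gamma$.*
2. *Every coalition of at most $k$ buyers who pool their answers satisfies*
$$\mathbb E\big[H\,\mathbf 1\{\text{no member is accused}\}\big]\le C\sqrt k\,\epsilon n\,D_k^{-1/(2r+2)}.$$

## 5 Attack Algorithm

We now construct an attack whose leak almost always lies in a short list determined by the database alone. Such a leak carries little information about the noise.

Let $d=m^r$, where the integer $m\ge2$ is chosen later. Form $d$ disjoint blocks of $b=\lfloor n/d\rfloor$ records, and let $\theta_j$ be the sum of block $j$ divided by $\sqrt b$. The attacker looks for signs $\sigma\in\{\pm1\}^d$ that correlate with $\theta$. He cannot simply estimate the signs of the $\theta_j$, because his noise would decide the many near ties. Instead he breaks ties in stages, using random bonuses.

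Arrange the blocks as the leaves of a complete $m$-ary tree of height $r$. Let $I_v$ be the set of blocks below node $v$. For a fixed $a\ge2$ and $\mu=\mathbb EX_1^2$, set
$$\ell=(a+2)\log n,\qquad K=\lceil e^6\ell\rceil,\qquad\beta_h=\frac{\mu}{80}(\ell+2)^{1-h}.$$
For each internal node $v$ and each $\sigma\in\{\pm1\}^{I_v}$, draw an independent standard Gumbel variable $\Gamma_v(\sigma)$. This means that $e^{-\Gamma_v(\sigma)}$ is exponential with mean one. Let $\sigma_u$ denote the restriction of $\sigma$ to $I_u$. Put $\Phi_v=0$ at the leaves, and at height $h\ge1$ put
$$\Phi_v(\sigma)=\beta_h\Gamma_v(\sigma)+\sum_{u\text{ child of }v}\Phi_u(\sigma_u).$$
The *score* and *gap* of $\sigma$ at any node $v$ are
$$S_v(\sigma)=\sum_{j\in I_v}\sigma_j\theta_j+\Phi_v(\sigma),\qquad g_v(\sigma)=\max S_v-S_v(\sigma).$$

> **Algorithm 2: Attack**
>
> 1. Give each leaf $u$ the list $\mathcal L_u=\{+1,-1\}$.
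> 2. In round $h=1,\dots,r$:
>    - For each node $u$ of height $h-1$ and each $\sigma\in\mathcal L_u$, query $\sum_{j\in I_u}\sigma_j\theta_j$ with noise variance $\beta_h^2/(32\ell m)$.
>    - For each node $v$ of height $h$ and each $\sigma$ in the product of its children's lists, let $\hat S_v(\sigma)$ be $\Phi_v(\sigma)$ plus the $m$ corresponding answers. Let $\mathcal L_v$ contain the $K$ candidates with the largest $\hat S_v$, or all of them if there are fewer.
> 3. Let $\hat\sigma$ maximize $\hat S_{\rm root}$. Leak $z_i=\hat\sigma_j$ for $i$ in block $j$, and $z_i=0$ outside the blocks.

Each round reduces the uncertainty in a subtree to $K$ candidates. The next round then needs to measure only $K$ linear forms in that subtree, and can afford to measure them precisely.

**Lemma 3.** *Fix $\theta$. With probability at least $1-18\ell ne^{-\ell}$ over the bonuses and the noise, at most $K$ sign vectors have $g_{\rm root}\le4\beta_r$, and $\hat\sigma$ is one of them.*

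*Proof sketch.* The bonuses leave few near-optimal candidates at each node. Their scale falls quickly with the height, so a near-optimal candidate at a node restricts to near-optimal candidates at its children. By induction, the lists retain all of them. ∎

**Theorem 2.** *For every $a\ge2$ there is $C=C(f,a)$ such that the following holds whenever $n\ge3$, $\epsilon\le1$ and $\epsilon^2n\ge(C\log n)^{2r+2}$. There is a deterministic $r$-round attack, together with sets $\mathcal F(x)$ of at most $C\log n$ leaks, such that:*

1. *$\Pr[z\notin\mathcal F(X)]\le n^{-a}$.*
2. *Every $\gamma$-sound rule accuses the attacker with probability at most $C\gamma\log n+n^{-a}$.*
3. *The expected harm is at least*
$$\underline U=\frac{\epsilon n\,(\epsilon^2n)^{-1/(2r+2)}}{(C\log n)^r}.$$
*If $\gamma\le(C\log n)^{-2}$, then also $U_r\ge\underline U$.*

The obstruction does not depend on our definition of soundness. Suppose $N$ buyers run these queries and a uniformly random one leaks. Given the database, all transcripts and her coins, the seller names one buyer for each element of $\mathcal F(X)$. She is therefore correct with probability at most $C\log n/N+n^{-a}$.

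**Theorem 3.** *Fix $\epsilon\in(0,1]$ and $c>0$, and let $\gamma=n^{-c}$. For every fixed $r$,*
$$U_r=\tilde\Theta\big(n^{1-1/(2r+2)}\big).$$
*Moreover, $\ n\,e^{-O(\sqrt{\log n\log\log n})}\le\sup_rU_r\le O(n/\sqrt{\log n})$.*

*Proof.* Combine Theorems 1 and 2. For the lower bound on the supremum, take $r=\lceil\sqrt{\log n/\log\log n}\rceil$. ∎

**Price of Adversary:** Suppose honest buyers need $r$ rounds with budget $\epsilon$, and value this access at $n^\alpha$. A contract consists of a price $p\ge0$, a fine $s\ge0$ and a $\gamma$-sound rule. Honest buyers accept if $p+\gamma s\le n^\alpha$. This is the participation constraint of Naghizadeh and Sinha, with $\gamma$ now the probability of false accusation. The adversary either abstains or gains $\mathbb EH-p-s\Pr[\text{accused}]$, which the seller loses. Here $R^*=n^\alpha$.

**Theorem 4.** *Fix $r$, $\epsilon\in(0,1]$, $\rho\in(0,1)$, $\alpha$ and $a\ge2$, and allow fines up to $n^a$.*

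- *If $\alpha>1-\frac1{2r+2}$, then $PoAdv\to1$ as $n\to\infty$.*
- *If $\alpha<1-\frac1{2r+2}$, then $PoAdv=\infty$ for all large $n$.*

*Proof.* In the first case take $s=n$, $\gamma=1/n$, $p=n^\alpha-1$ and the rule of Theorem 1. Since $H\le n$, the adversary gains at most $C\overline U-p$, which is negative for large $n$. He abstains, so $R_A^*\ge(1-\rho)(n^\alpha-1)$.

In the second case, consider any contract that honest buyers accept. The attack of Theorem 2 gains at least
$$\underline U-p-s(C\gamma\log n+n^{-a})\ge\underline U-Cn^\alpha\log n-1.$$
For large $n$ this exceeds $n^\alpha/\rho$, so the seller's revenue is negative. A contract that honest buyers reject earns at most zero. Hence $R_A^*=0$. ∎

## 6 Numerical Example

By Theorem 4, an $r$-round market is asymptotically viable if $r<\frac1{2(1-\alpha)}-1$, and fails if the reverse strict inequality holds. The table evaluates this condition. The privacy budget is the same in every column.

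| Honest buyers' value | $n^{0.7}$ | $n^{0.8}$ | $n^{0.85}$ | $n^{0.92}$ |
|---|---|---|---|---|
| Largest viable number of rounds | none | 1 | 2 | 5 |

## 7 Related Work

Naghizadeh and Sinha (2018) introduced the adversarial contracting problem. They use Laplace noise and take attribution as given. We use Gaussian noise and derive the extent to which attribution is possible.

Fingerprinting identifies the source of a redistributed copy (Boneh and Shaw 1998; Tardos 2008), and correlating a copy with Gaussian marks is due to Cox et al. (1997). The closest earlier work is that of Ji et al. (2021), who use one randomization for both differential privacy and fingerprinting. They release whole tables and analyze specified attacks, such as bit flipping and deleting rows. In our setting the buyer chooses the queries, the leak is an arbitrary function of the answers, and it may have vanishing correlation with the data. We know of no earlier bounds on untraceable harm in this setting.

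Tracing arguments also give lower bounds for differential privacy (Bun, Ullman and Vadhan 2014). They identify data subjects, whereas we identify buyers. Our use of Stein's identity follows the score attack of Cai, Wang and Zhang (2023). Weights fixed before the noise is drawn appear in adaptive regression (Deshpande et al. 2018), and the log-determinant potential is standard in linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011). Identity (7) below is a finite-dimensional form of the Skorokhod isometry.

The first property in Theorem 2 is an average-case form of list replicability (Dixon et al. 2023). For one round, the attack is close in spirit to known stable rounding methods (Kindler et al. 2008; Hopkins et al. 2024; Ghentiyala et al. 2026). Selection by shared exponential variables is a known device (Li and El Gamal 2018), and Naor and Regev (2023) use a recursion over scales to build tilings. Our tree uses interaction to reduce the number of directions that must be measured precisely.

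## 8 Conclusion

For linear queries with Gaussian noise and smoothly distributed records, we determined the exponent of the untraceable harm for every number of rounds. Two contracts with the same privacy guarantee can therefore differ in whether their fines are enforceable. Three questions remain open: the exact rate for unlimited rounds, whether an efficient attack achieves the same exponents, and whether the tracing theorem extends to discrete records or Laplace noise.

## Appendix

In the tracing proofs we condition on the buyers' coins. Thus $Q_t$ and $B_t$ are functions of $y_1,\dots,y_{t-1}$. Write $\Delta_t=B_{t-1}-B_t\succeq0$.

### Lemma 1

*Proof.* Let $P=G_t/\lambda_t=M_t-M_{t-1}$. Applying the resolvent identity twice gives
$$\Delta_t=B_tPB_{t-1}=B_tPB_t+B_tPB_{t-1}PB_t\succeq B_tPB_t .$$
Therefore
$$\sum_tB_tG_tB_t\preceq\lambda_r\sum_t\Delta_t\preceq\lambda_rI.\tag{1}$$

Fix the database and the leak. Given the past, $\tilde z^\top B_tw_t$ is a centered Gaussian with variance $\tilde z^\top B_tG_tB_t\tilde z$. By (1), these variances sum to at most $\kappa^2\lambda_rn$ on every run. The exponential martingale then gives $\mathbb Ee^{\eta T}\le e^{\eta^2\kappa^2\lambda_rn/2}$ for all $\eta$. The Chernoff bound yields $\Pr[T>\tau]\le\gamma$. ∎

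### Lemma 2

*Proof.* Since $0\preceq I-B_r\preceq M_r-I\preceq G/\lambda_1$, we have
$$0\le(I-B_r)_{ii}\le\min\{1,\epsilon^2/\lambda_1\}.\tag{2}$$

**Integration by parts.** The joint density of the database and the first $t$ answer vectors depends on $x$ through the factor
$$\prod_if(x_i)\prod_{s\le t}\exp\big(-\tfrac12\|y_s-Q_sx\|^2\big).$$
All derivatives below are in $x$, with the answers held fixed. Let $\psi(x)$ denote the vector with entries $\psi(x_i)$, and let $\Psi=\operatorname{diag}(\psi'(x_i))$. The negative logarithmic gradient of the density, and its Jacobian, are
$$V_t=\psi(x)-\sum_{s\le t}w_s,\qquad\nabla V_t=\Psi+\sum_{s\le t}G_s .$$
For a vector field $F(x,y_1,\dots,y_t)$, integration by parts gives
$$\mathbb E[F^\top V_t]=\mathbb E[\operatorname{div}F].\tag{3}$$
Each field we use is a sum of terms that are smooth in $x$ apart from at most one factor $\psi(x_i)$. The boundary terms vanish because $f$ and $f\psi$ vanish at $\pm1$. All expectations exist because $f\psi^2$ and $f\psi'$ are bounded and the $w_s$ have finite moments.

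**Decomposition.** Since $w_t=V_{t-1}-V_t$, summation by parts gives
$$\sum_tB_tw_t=\psi(X)-\Xi-B_rV_r,\qquad\Xi:=\sum_t\Delta_tV_{t-1}.$$
From $(\omega f)'=-xf$ we get $\omega\psi=x+\omega'$. Hence $\tilde z^\top\psi(X)=H+\sum_iz_i\omega'(X_i)$. Put
$$u=B_r\tilde z,\qquad Z=u^\top V_r-\operatorname{div}u .$$
Because $\operatorname{div}u=\sum_i(B_r)_{ii}z_i\omega'(X_i)$, we obtain
$$H-T=\tilde z^\top\Xi+Z-\sum_i(I-B_r)_{ii}\,z_i\,\omega'(X_i).\tag{4}$$
By (2), the square of the last term is at most $C\epsilon^2n^2/\lambda_1$.

**The first term.** For $s\le t$, apply (3) with $V_{t-1}$ and $F=\Delta_t\Delta_sV_{s-1}$. This field depends only on $x$ and $y_1,\dots,y_{t-1}$, so
$$\mathbb E\langle\Delta_sV_{s-1},\Delta_tV_{t-1}\rangle=\mathbb E\operatorname{tr}\Big(\Delta_t\Delta_s\Big(\Psi+\sum_{j<\min(s,t)}G_j\Big)\Big).$$
Both sides are symmetric in $s$ and $t$, so the identity holds for all pairs. Summing it and using $\sum_{s>j}\Delta_s=R_j$ gives
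$$\mathbb E\|\Xi\|^2=\mathbb E\operatorname{tr}\big((I-B_r)^2\Psi\big)+\mathbb E\sum_j\operatorname{tr}(R_j^2G_j).\tag{5}$$
The matrix $\Psi$ is diagonal, $\mathbb E|\psi'(X_i)|\le C$, and $(I-B_r)^2\preceq I-B_r$. By (2), the first term of (5) is at most $C\epsilon^2n/\lambda_1$. Since $\|\tilde z\|^2\le\kappa^2n$,
$$\mathbb E(\tilde z^\top\Xi)^2\le C\Big(\frac{\epsilon^2n^2}{\lambda_1}+n\,\mathbb E\sum_t\operatorname{tr}(R_t^2G_t)\Big).\tag{6}$$

**The second term.** Let $J=\nabla u=B_r\operatorname{diag}(z_i\omega'(X_i))$. Applying (3) to $F=Zu$ gives
$$\mathbb EZ^2=\mathbb E[u^\top\nabla Z]=\mathbb E\big[V_r^\top Ju+u^\top(\Psi+G)u-u^\top\nabla\operatorname{div}u\big].$$
Applying (3) to $F=Ju$ gives $\mathbb E[V_r^\top Ju]=\mathbb E[u^\top\nabla\operatorname{div}u+\operatorname{tr}J^2]$. Hence
$$\mathbb EZ^2=\mathbb E\big[u^\top\Psi u+u^\top Gu+\operatorname{tr}J^2\big].\tag{7}$$

We bound the three terms. First, $\operatorname{tr}J^2\le\|J\|_F^2\le Cn$. Second, $G\preceq\lambda_rM_r$ gives $u^\top Gu\le\lambda_r\tilde z^\top B_r\tilde z\le\kappa^2\lambda_rn$. Third, Cauchy–Schwarz for the form $I-B_r$ gives
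$$(\tilde z_i-u_i)^2\le(I-B_r)_{ii}\cdot\tilde z^\top(I-B_r)\tilde z\le\kappa^2\epsilon^2n/\lambda_1,$$
and so $\mathbb E|u^\top\Psi u|\le Cn(1+\epsilon^2n/\lambda_1)$.

Thus $\mathbb EZ^2\le C(n\lambda_r+\epsilon^2n^2/\lambda_1)$. Combining this with (4) and (6) proves the lemma. ∎

### Theorem 1

*Proof.* Soundness is Lemma 1. If the buyer is not accused, then $\max(H,0)\le\tau+|H-T|$. Write $L=\log(1/\gamma)\ge1$ and $\Sigma=\sum_t\operatorname{tr}(R_t^2G_t)$. By Lemma 2, it suffices to bound the expectation of
$$n\lambda_rL+\epsilon^2n^2/\lambda_1+n\Sigma.\tag{8}$$
We give two choices of parameters, and the seller uses the one with the better bound.

**Geometric parameters.** Let $\Lambda=D^{1/(r+1)}$ and $\lambda_t=\Lambda^t$, and suppose $\Lambda\ge2$. Since $0\preceq R_t\preceq M_t^{-1}$, we have $R_tM_tR_t\preceq R_t$. Also $G_t\preceq\lambda_tM_t$. Therefore
$$\operatorname{tr}(R_t^2G_t)\le\lambda_t\operatorname{tr}R_t .$$
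The ordered eigenvalues of $M_r$ dominate those of $M_t$, and all of them are at least one. It follows that
$$\operatorname{tr}R_t\le\operatorname{tr}(M_r-M_t)=\sum_{s>t}\operatorname{tr}G_s/\lambda_s .$$
Consequently
$$\Sigma\le\sum_s\operatorname{tr}G_s\sum_{t<s}\Lambda^{t-s}\le2\epsilon^2n/\Lambda.\tag{9}$$
As $n\Lambda^rL=\epsilon^2n^2/\Lambda$, expression (8) is at most $4\epsilon^2n^2D^{-1/(r+1)}$.

**One random parameter.** Let all $\lambda_t$ equal $\lambda$, where $\log\lambda$ is uniform on $[\frac14\log D,\frac12\log D]$ and independent of the attack. Concavity of $\log\det$ gives
$$\operatorname{tr}(B_tG_t)\le\lambda(\log\det M_t-\log\det M_{t-1}).$$
Let $e_1,\dots,e_n$ be the eigenvalues of $G$. They do not depend on $\lambda$. Using $R_t^2\preceq R_t$,
$$\Sigma\le\lambda\log\det M_r-\operatorname{tr}(B_rG)=\sum_i\lambda\Big(\log\big(1+\tfrac{e_i}\lambda\big)-\frac{e_i}{\lambda+e_i}\Big)=\sum_i\lambda\frac{d}{d\lambda}\Big[\lambda\log\big(1+\tfrac{e_i}\lambda\big)\Big].$$
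The bracketed function takes values in $[0,e_i]$, and $\lambda$ has density $4/(\lambda\log D)$. Hence
$$\mathbb E\Sigma\le\frac{4\,\mathbb E\operatorname{tr}G}{\log D}\le\frac{4\epsilon^2n}{\log D}.$$
The other two terms of (8) total at most $\epsilon^2n^2(D^{-1/2}+D^{-1/4})$. So (8) has expectation at most $C\epsilon^2n^2/\log D$.

Finally, if $\Lambda<2$, then $D^{-1/(r+1)}>1/2$. In that case the second bound implies the first after enlarging $C$. ∎

### Proposition 1

*Proof.* Let $L_k=\log(N^k/\gamma)$, $\Lambda=D_k^{1/(r+1)}$ and $\lambda_t=\Lambda^t$. For each set $S$ of at most $k$ buyers, compute $B_t^S$ from their pooled queries. For $j\in S$, let $T_{S,j}=\sum_t\tilde z^\top B_t^Sw_t^j$, where $w_t^j$ is buyer $j$'s vector $w_t$. Accuse $j$ if some $T_{S,j}$ exceeds $\tau_k=\kappa\sqrt{2\Lambda^rnL_k}$.

For the first claim, condition on the database, the leak and the other buyers' noise. Buyer $j$'s matrix $G_t$ is dominated by the pooled one, so the proof of Lemma 1 gives $\Pr[T_{S,j}>\tau_k]\le\gamma/N^k$. A union bound over the sets containing $j$ proves the claim.

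For the second claim, the guilty coalition $S$ acts as a single buyer with budget $\sqrt k\,\epsilon$ and statistic $T=\sum_{j\in S}T_{S,j}$. If no member is accused, then $T\le k\tau_k=\kappa\epsilon n\sqrt{2k/\Lambda}$. Lemma 2 and (9) give $\mathbb E(H-T)^2\le Ck\epsilon^2n^2/\Lambda$, and the claim follows. ∎

### Lemma 3

*Proof.* Let $\delta=e^{-\ell}$. For an internal node $v$ of height $h$, define
$$\mathcal N_v=\{\sigma:g_v(\sigma)\le\beta_h\},\qquad\Omega_v=\sum_\sigma e^{-2g_v(\sigma)/\beta_h}.$$

**Exponential representation.** Condition on the bonuses strictly below $v$. Let $\pi$ be the product, over the children $u$, of the distributions $\pi_u(\sigma_u)\propto e^{-g_u(\sigma_u)/\beta_h}$. The variables $E_\sigma=e^{-\Gamma_v(\sigma)}/\pi(\sigma)$ are independent exponentials with rates $\pi(\sigma)$. Their minimum $E_*$ is exponential with mean one, and
$$g_v(\sigma)=\beta_h\log(E_\sigma/E_*).$$
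Given $E_*$ and the minimizer, every other $E_\sigma$ has density at most $\pi(\sigma)$ on $(E_*,\infty)$. Hence
$$\mathbb E\,\Omega_v\le1+\mathbb E\Big[E_*^2\int_{E_*}^\infty s^{-2}\,ds\Big]=2.\tag{10}$$

**Bad events.** We exclude four events at each internal node $v$.

(a) *$E_*>\ell$.* This has probability $\delta$.

(b) *At least $K$ of the $E_\sigma$ are at most $e^4\ell$.* The events $E_\sigma\le e^4\ell$ are independent, and their probabilities sum to at most $e^4\ell$. So (b) has probability at most $(e^4\ell)^K/K!\le e^{-K}\le\delta$.

(c) *$h\ge2$, and some $\sigma$ with $E_\sigma\le e\ell$ has $\sigma_u\notin\mathcal N_u$ for a child $u$.* The normalizing sum of $\pi_u$ is at least one, and $\beta_{h-1}/\beta_h=\ell+2$. Therefore
$$\pi_u(\mathcal N_u^c)\le\sum_{\sigma_u\notin\mathcal N_u}e^{-(\ell+2)g_u(\sigma_u)/\beta_{h-1}}\le\delta\,\Omega_u .$$
Since $\Pr[E_\sigma\le e\ell]\le e\ell\,\pi(\sigma)$, a union bound and (10) show that (c) has probability at most $2e\ell m\delta$.

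(d) *Some candidate $\sigma$ considered at $v$ has $|\hat S_v(\sigma)-S_v(\sigma)|>\beta_h/4+g_v(\sigma)/2$.* Condition on all bonuses and on the earlier rounds. Each such error is a centered Gaussian with variance $\beta_h^2/(32\ell)$. The conditional probability of (d) is thus at most
$$\sum_\sigma2\exp\Big(-\frac{16\ell}{\beta_h^2}\Big(\frac{\beta_h}4+\frac{g_v(\sigma)}2\Big)^2\Big)\le2\delta\sum_\sigma e^{-4\ell g_v(\sigma)/\beta_h}\le2\delta\,\Omega_v .$$
By (10), its probability is at most $4\delta$.

There are at most $2d/m$ internal nodes. The probability that any bad event occurs is therefore at most $(2d/m)(6+6\ell m)\delta\le18\ell n\delta$.

**Induction.** Suppose no bad event occurs. By (a) and (b), fewer than $K$ vectors have $g_v\le4\beta_h$ at each internal node. We prove $\mathcal N_v\subseteq\mathcal L_v$ by induction on the height.

Let $\sigma\in\mathcal N_v$. By (a), $E_\sigma\le e\ell$. If $h\ge2$, then (c) and the induction hypothesis show that $\sigma$ is considered at $v$. If $h=1$, every vector is considered.

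By (d), $\hat S_v(\sigma)\ge\max S_v-7\beta_h/4$. Also by (d), every candidate $\sigma'$ satisfies
$$\hat S_v(\sigma')\le\max S_v+\beta_h/4-g_v(\sigma')/2 .$$
So $\hat S_v(\sigma')\ge\hat S_v(\sigma)$ implies $g_v(\sigma')\le4\beta_h$. There are fewer than $K$ such vectors, and hence $\sigma\in\mathcal L_v$.

At the root, the same implication with $\sigma'=\hat\sigma$ gives $g_{\rm root}(\hat\sigma)\le4\beta_r$. ∎

### Theorem 2

*Proof.* **Budget.** To measure $\sum_{j\in I_u}\sigma_j\theta_j$ with noise variance $\nu^2$, place weight $\sigma_j/(\nu\sqrt b)$ on the records of block $j$. This costs each of them $1/(\nu^2b)$. A record takes part in at most $K$ queries per round. On every run, its total cost is therefore at most
$$\sum_{h=1}^r\frac{32K\ell m}{\beta_h^2\,b}\le C_1(\ell+2)^{2r}\frac mb,$$
where $C_1\ge1$ depends only on $f$. Choose
$$m=\Big\lfloor(\ell+2)^{-2}\big(\epsilon^2n/(2C_1)\big)^{1/(r+1)}\Big\rfloor .$$
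For large $C$, the hypothesis gives $m\ge2$ and $n\ge\max\{54\ell,16/\mu\}$. Also $d=m^r\le n$, so $b\ge n/(2d)$. The total cost is then at most $2C_1(\ell+2)^{2r}m^{r+1}/n\le\epsilon^2$.

**Fixing the bonuses.** Let $\sigma^\circ$ be the sign vector of $\theta$, and let
$$Y=\max\Phi_{\rm root}-\Phi_{\rm root}(\sigma^\circ)\ge0 .$$
The maximum of $2^{|I_v|}$ independent standard Gumbel variables is a standard Gumbel variable shifted by $|I_v|\log2$. Since $\sigma^\circ$ is independent of the bonuses,
$$\mathbb EY\le d\log2\sum_h\beta_h\le2\beta_1d .$$
Call a run *successful* if the conclusion of Lemma 3 holds. By two applications of Markov's inequality, some fixed choice of the bonuses satisfies both
$$\mathbb EY\le6\beta_1d\qquad\text{and}\qquad\Pr[\text{failure}]\le54\ell ne^{-\ell}\le n^{-a},$$
where the remaining randomness is the database and the noise. Fix this choice. The attack is now deterministic.

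**Claims 1 and 2.** Let $\mathcal F(x)$ consist of the leaks corresponding to the vectors with $g_{\rm root}\le4\beta_r$ if there are at most $K$ of them, and let it be empty otherwise. On a successful run $z\in\mathcal F(X)$, which proves claim 1.

If a successful attacker is accused, then the rule accuses his transcript on at least one leak in $\mathcal F(X)$. Given $X$, these are at most $K$ fixed leaks. Soundness and a union bound give
$$\Pr[\text{accused}]\le K\gamma+n^{-a},$$
which proves claim 2.

**Claim 3.** We have $H=\sqrt b\,\langle\hat\sigma,\theta\rangle$ and $|H|\le\sqrt b\,\|\theta\|_1\le n$. On a successful run, $S_{\rm root}(\hat\sigma)\ge S_{\rm root}(\sigma^\circ)-4\beta_r$. Hence, on every run,
$$H\ge\sqrt b\,\big(\|\theta\|_1-Y-4\beta_r\big)-2n\,\mathbf 1\{\text{failure}\}.$$
Since $\mathbb E\theta_j^2=\mu$ and $\mathbb E\theta_j^4\le3\mu$, Hölder's inequality gives
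$$\mathbb E|\theta_j|\ge(\mathbb E\theta_j^2)^{3/2}(\mathbb E\theta_j^4)^{-1/2}\ge\mu/2 .$$
Using $\beta_1=\mu/80$ and $a\ge2$, we obtain
$$\mathbb EH\ge\sqrt b\,d\,(\mu/2-10\beta_1)-2/n\ge\mu\sqrt b\,d/4 .$$

Moreover $\mathbb EH^2\le b\,\mathbb E\|\theta\|_1^2\le bd^2$. If $\gamma\le(C\log n)^{-2}$ and $C$ is large, then $\Pr[\text{accused}]\le\mu^2/64$ under every $\gamma$-sound rule. Cauchy–Schwarz then gives
$$\mathbb E\big[H\,\mathbf 1\{\text{not accused}\}\big]\ge\mu\sqrt b\,d/8 .$$

Finally, $\sqrt b\,d\ge\sqrt{nd/2}$, and
$$d=m^r\ge\big(\epsilon^2n/(2C_1)\big)^{r/(r+1)}\big(2(\ell+2)^2\big)^{-r}.$$
Because $\sqrt n\,(\epsilon^2n)^{r/(2r+2)}=\epsilon n\,(\epsilon^2n)^{-1/(2r+2)}$, it follows that $\mu\sqrt b\,d/8\ge\underline U$ once $C$ is large enough in terms of $f$ and $a$. ∎
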